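# Cores and maximum matchings of spatial directed networks with long finite range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of driver nodes of a directed network can be estimated by removing leaves and assuming that the remaining core is perfectly matched. On random graphs this assumption can fail, and degree asymmetry can produce an unbalanced core. Here we prove that both features disappear in a translation-invariant spatial configuration model of dimension $d\ge2$. The degree distributions are arbitrary with finite mean. The range of the arcs, the number $K$ of nodes per cell and the system size are taken large in this order, and a size exponential in $K$ suffices. The core is then nearly balanced and nearly perfectly matched. If the cavity functional has a unique maximizer, as it does for generic degree asymmetry, the core is negligible and leaf removal alone finds a nearly maximum matching. In contrast, for $d\ge3$, symmetric Poisson degrees of mean $c>e$ keep their mean-field core at every size exponential in $K$.

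## I. Introduction

A basic question of network science is how the wiring of a system limits our ability to control it. For structural controllability [1], Liu, Slotine and Barabási [2] reduced the count of driver nodes to the maximum matching (MM) problem on a bipartite graph. Zhao and Zhou [3] explained the size of an MM through greedy leaf removal (GLR) [4] and core percolation [5,6]. If GLR matches a fraction $w$ of the nodes, and leaves a core with fractions $n^+$ and $n^-$ of the out- and in-vertices, their estimate of the MM fraction is

$$y=w+\min\{n^+,n^-\}.\tag{1}$$

When the out- and in-degree distributions differ, their equations typically give a core that appears discontinuously and has $n^+\ne n^-$.

Two difficulties remain. First, Eq. (1) is not valid for every degree distribution. Bordenave, Lelarge and Salez [7] computed the true MM fraction of random graphs and showed that a core can be far from perfectly matched. Positive results need conditions on the degrees [8,9]. Second, the core is the outcome of an unbounded number of removals. The tree approximation therefore need not describe it in a network that lies in space.

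In this paper we address both points in a spatial model with a long but finite range. For $d\ge2$ and large systems, we prove that Eq. (1) holds approximately for all degree distributions of finite mean, and that $n^+-n^-$ is close to zero. For generic degree asymmetry the whole core is negligible (Theorem 1). The unbalanced mean-field core is thus metastable in this model: rare regions start fronts of leaf removal that cross the network. For $d\ge3$, under tail and nondegeneracy assumptions, a balanced and perfectly matched mean-field core survives at all exponential sizes (Theorem 2).

The closest earlier work concerns threshold saturation in spatially coupled codes [10,11], constraint satisfaction problems [12] and hypergraphs [13]. There a designed boundary starts a peeling front, and the chain has fixed length while the number of vertices per position diverges. Our networks have no boundary or planted seed. Their size may also diverge with all other parameters fixed, so a front must pass atypical regions of every size. Nucleation is classical in bootstrap percolation [14], and spatial $k$-cores have been studied numerically [15,16]. We borrow the potential method from [11], random labels on half-edges from [17], sliding subsolutions from [18], and the comparison of surface cost with disorder from [19].

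## II. Model

The bipartite representation $\Gamma$ of a directed network with $N$ nodes has an out-vertex $i^+$ and an in-vertex $i^-$ for each node, and an edge $(i^+,j^-)$ for each arc $i\to j$. Parallel edges are allowed and count toward degrees. If an MM has $yN$ edges, the number of driver nodes is $\max\{1,N-yN\}$ [2].

A GLR step removes a vertex of degree one (a *leaf*) together with its neighbor (a *root*). When no leaf is left, the remaining nonisolated vertices form the *core*, which does not depend on the order of the steps [5]. Let $wN$ be the number of steps. Let $n^\pm N$ and $i^\pm N$ count the core vertices and the remaining isolated vertices on each side. Each step lowers the MM size by exactly one. Hence all these numbers are independent of the order, and

$$w+i^\pm+n^\pm=1,\qquad w\le y\le w+\min\{n^+,n^-\}=1-\max\{i^+,i^-\}.\tag{2}$$

*Out-peeling* is GLR with only out-vertices used as leaves. Run to the end, its roots form the smallest set $\mathcal R^-$ of in-vertices such that no out-vertex has exactly one edge to the complement of $\mathcal R^-$. Let $\mathcal X^+$ be the set of out-vertices all of whose edges end in $\mathcal R^-$. *In-peeling* defines $\mathcal R^+$ and $\mathcal X^-$ in the same way.

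**Lemma 1.** *The core consists of the vertices outside $\mathcal R^\pm\cup\mathcal X^\pm$, and $|\mathcal X^+|-|\mathcal R^-|=i^+N$.*

*Proof.* Both peelings are partial runs of GLR, so the core avoids the four sets. Now run out-peeling and then in-peeling. The second stage does not change the degree of any surviving out-vertex. It therefore isolates no out-vertex and ends at the core. The in-vertices that survive the first stage keep all their edges, so the second stage is also a valid in-peeling of $\Gamma$. It thus removes or isolates only vertices of $\mathcal R^+\cup\mathcal X^-$. ∎

**Spatial networks.** Fix degree distributions $P_\pm$ with a common finite mean $c>0$. We assume throughout that each gives positive probability to some degree at least two, since otherwise $\Gamma$ is a union of stars. Put $K$ nodes in each *cell* of the torus $(\mathbb Z/\ell\mathbb Z)^d$, so that $N=K\ell^d$. Let $\Lambda=\{-R,\dots,R\}^d$, with $\ell>2R$.

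1. Each node receives independent numbers of out-stubs and in-stubs (half-edges), with laws $P_+$ and $P_-$.
2. Each stub of a node in cell $x$ is sent to an independent uniform cell of $x+\Lambda$.
3. In each cell, as many out-stubs as possible are paired uniformly at random with in-stubs. The pairs are the arcs, and surplus stubs are discarded.

**The cavity functional.** Let $g_\pm$ be the generating functions of $P_\pm$, and set

$$f(t)=\frac{g_+'(t)}c,\qquad h(s)=1-\frac{g_-'(1-s)}c,$$

$$F(s)=g_+(h(s))+g_-(1-s)+s\,g_-'(1-s)-1.\tag{3}$$

The functions $f$ and $h$ are continuous and strictly increasing on $[0,1]$, and

$$F'(s)=c\,h'(s)\,[f(h(s))-s]\qquad(0<s<1).$$

So every maximizer of $F$, including one at an endpoint, is a fixed point of $f\circ h$. Write $n_*=\max F$. Let $s_1\le s_2$ be the smallest and largest maximizers, and let $t_j=h(s_j)$. Exchanging $P_+$ and $P_-$ maps fixed points by $s\mapsto1-h(s)$. This reverses their order and preserves both $F$ and $(f\circ h)'$.

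In the notation of [3], a fixed point is $\alpha^+=s$, $\beta^-=h(s)$. The equations there use the smallest and largest *fixed points*, $s_{\rm lo}$ and $s_{\rm hi}$, and give

$$i^+=F(s_{\rm lo}),\qquad i^-=F(s_{\rm hi}).\tag{4}$$

## III. Theory

### A. Main results

In space, leaf removal passes the fixed points in Eq. (4) and reaches a global maximizer of $F$.

**Theorem 1.** *Let $d\ge2$ and $\eta>0$. For every sufficiently large $R$ there are $C$ and $K_0$ such that, for all $K\ge K_0$ and all $\ell\ge e^{CK}$, the following hold with probability at least $1-\eta$:*

*(a) $|1-y-n_*|\le\eta$;*

*(b) $|n^+-n^-|\le\eta$ and $0\le w+\min\{n^+,n^-\}-y\le\eta$;*

*(c) $n^\pm\le g_-(1-s_1)-g_-(1-s_2)+\eta$.*

*In particular, if $F$ has a unique maximizer, then $n^\pm\le\eta$ and $y-w\le\eta$.*

**Theorem 2.** *Let $d\ge3$, and let $P_\pm$ have exponential tails and $P_\pm(1)>0$. Suppose that $s_{\rm lo}<s_{\rm hi}$, that both maximize $F$, and that $(f\circ h)'<1$ at both. Fix a sufficiently large $R$ and any $C$. If $K,\ell\to\infty$ with $\ell\le e^{CK}$, then in probability*

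$$n^\pm\to g_+(t_2)-g_+(t_1)-(t_2-t_1)g_+'(t_1)>0.\tag{5}$$

Both proofs compare peeling with a deterministic map. Let $J$ average a function over translates of $\Lambda$, apply $f$ and $h$ cell by cell, and put

$$T(s)=Jf\big(J^2h(Js)\big).$$

The next two lemmas are proved in Appendix A. All norms are $\ell^2$ norms.

**Lemma 2.** *Let $0<\theta<s_1$. There is $\delta\in(0,\theta)$ such that, for every $R$, some finitely supported $\psi:\mathbb Z^d\to[0,s_1-\delta]$ satisfies $\max\psi\ge s_1-\theta$, and $T(\psi)\ge\psi+\delta$ wherever $\psi>0$.*

**Lemma 3.** *Assume the hypotheses of Theorem 2, with $R$ large, and put $\tilde T(v)=T(s_1+v)-s_1$, where $h(u)=h(1)$ for $u>1$. For every $A$ there is $A'$ with the following property. If $\varphi:\mathbb Z^d\to[0,1]$ is finitely supported and $\|\varphi\|\le A$, then all iterates of $v\mapsto\tilde T(v)+\varphi$, started from $0$, have norm at most $A'$.*

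### B. The matching fraction

Fix $R$ and let $K\to\infty$, with $\ell$ arbitrary. A given cell receives $K(c+o(1))$ stubs of each kind in probability. Of these, $K(kP_\pm(k)+o(1))$ belong to vertices with $k$ stubs. An exploration of bounded depth visits boundedly many cells. So each stub it follows is paired, with probability $1-o(1)$, to a new vertex whose degree is asymptotically size-biased. Explorations from two uniform vertices are asymptotically independent. Thus $\Gamma$ converges locally in probability to the two-type Galton–Watson tree with degree laws $P_\pm$.

Theorem 3 of [7] states that $y\to1-\max F$ along every graph sequence with this local limit, provided the means are finite. Passing to almost surely convergent subsequences gives

$$1-y\to n_*\quad\text{in probability, uniformly in }\ell.\tag{6}$$

This proves Theorem 1(a).

We also need the graph $\Gamma_\varepsilon$, in which each in-vertex independently loses all its edges with probability $\varepsilon$. Its local limit has degree laws $P^\varepsilon_\pm$, with generating functions $g_+(\varepsilon+(1-\varepsilon)t)$ and $\varepsilon+(1-\varepsilon)g_-(t)$. Hence $1-y(\Gamma_\varepsilon)\to\max F_\varepsilon$, where

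$$F_\varepsilon(s)=g_+\big(\varepsilon+(1-\varepsilon)h(s)\big)-(1-\varepsilon)\big[1-g_-(1-s)-sg_-'(1-s)\big].$$

This is convex in $\varepsilon$, with a jointly continuous $\varepsilon$-derivative. At a maximizer $s$ of $F_\varepsilon$, the fixed-point equation gives

$$\partial_\varepsilon F_\varepsilon(s)=1-g_-(1-s).\tag{7}$$

### C. Peeling in terms of thresholds

We generate the pairing while out-peeling runs. Condition on the *placement*, meaning the degrees and the cells to which the stubs are sent. Where in-stubs are in surplus, add dummy out-stubs until the numbers agree. A pair containing a dummy is not an edge. Let $m_z^0$ be the number of out-stubs at $z$, dummies included.

Give each stub an independent uniform label in $(0,1)$. A stub is *free* until it is paired or discarded. Each cell $z$ has thresholds $s_z$ and $t_z$, initially zero. To *draw* an in-stub at $z$, take the free one with the smallest label and raise $s_z$ to that label. Drawing an out-stub raises $t_z$ in the same way.

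Step 0 draws and discards the surplus out-stubs. After that, each cell has equally many free stubs of the two kinds, say $m_z$. In each later step we choose a leaf, that is, an out-vertex with exactly one free stub, without looking at undrawn labels. We pair its stub with a drawn in-stub, whose owner is the root. We then pair each other stub of the root with a drawn out-stub.

Given the past, the labels of the free stubs are independent and uniform above their thresholds. Every draw is therefore uniform, and completing the pairing uniformly at the end gives $\Gamma$ its correct law.

There are two sources of error. The first comes from the draws. Each discard or pairing at $z$ uses exactly one draw there. After $j$ draws, the next draw has $m_z^0-j$ candidates. It multiplies $(1-s_z)(1-t_z)$ by

$$\exp\big[-E_{z,j}/(m_z^0-j)\big],$$

where $E_{z,j}$ is a standard exponential given the past. Fill the unused entries of this array with fresh exponentials. The whole array is then independent. The successive values of $1-(1-s_z)(1-t_z)$ are therefore the order statistics of a uniform sample of size $m_z^0$. Let $\zeta_z$ be the Kolmogorov–Smirnov statistic of that sample, with $\zeta_z=0$ for an empty sample. Given the placement, the $\zeta_z$ are independent, and [20]

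$$\Pr(\zeta_z>r)\le2e^{-2m_z^0r^2}.\tag{8}$$

The second source is the labels of the nodes in one cell $x$. For arbitrary threshold vectors $s,t$, call a stub *high* if its label exceeds its threshold. The nodes of $x$ give the following counts, for $z\in x+\Lambda$. Here $p=(Jt)_x$, $u=(Js)_x$ and $K'=cK/|\Lambda|$.

| Count | Mean |
|---|---|
| out-stubs sent to $z$ | $K'$ |
| high out-stubs at $z$ whose owner has another high stub | $K'(1-t_z)(1-f(p))$ |
| out-vertices with at least two high stubs | $K[1-g_+(p)-(1-p)g_+'(p)]$ |
| in-stubs at $z$ whose owner has only high stubs | $K'(1-s_z)(1-h(u))$ |
| in-vertices with only high stubs | $Kg_-(1-u)$ |

Divide each absolute deviation from the mean by its prefactor $K$ or $K'$. Take the supremum over all thresholds and all $z$. Call the result $\xi_x^+$ for the first three rows and $\xi_x^-$ for the last two. These variables are independent. Each count is a sum of $K$ independent, identically distributed integrable terms. It is monotone in the thresholds and has a continuous mean. The law of large numbers on a finite grid thus gives $\xi_x^\pm\to0$ in probability.

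Put

$$\xi_z=\zeta_z+\max_{x\in z+\Lambda}\xi_x^++\max_{x\in z+\Lambda}\xi_x^-,\qquad a=Jf(Jt),\qquad b=Jh(Js).$$

Let $\mu_z=m_z/(cK)$, and let $cK\lambda_z$ be the number of current leaves whose free stub is at $z$.

**Lemma 4.** *After every step,*

$$|\mu_z-(1-s_z)(1-t_z)|\le\xi_z,\tag{9}$$

$$|\mu_z-(1-s_z)(1-b_z)|\le\xi_z,\tag{10}$$

$$|\mu_z-(1-t_z)(1-a_z)-\lambda_z|\le2\xi_z.\tag{11}$$

*The next step raises $s_z$ by at most $2\xi_z/(1-t_z)$.*

*Proof.* The product $(1-s_z)(1-t_z)$ is within $\zeta_z$ of $m_z/m_z^0$, and one draw changes it by at most $2\zeta_z$. Also $|m_z^0/(cK)-1|\le\xi_z-\zeta_z$. This gives (9) and the last assertion.

An in-vertex is not yet a root exactly when all its stubs are high, and then all of them are free. This gives (10).

An out-vertex has at least two free stubs exactly when it has at least two high stubs, and then the two sets coincide. Indeed, when a vertex is used as a leaf, all its other stubs have already been drawn. The remaining free out-stubs belong to leaves or are dummies, and there are at most $cK\xi_z$ dummies. This gives (11). ∎

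The errors in Lemma 4 do not grow with the number of steps. This is what allows us to follow a front over an arbitrary distance.

### D. Proof of Theorem 1

We first prove the following bounds, where the error $\gamma>0$ and the failure probability can be made arbitrarily small:

$$i^+\ge n_*-\gamma,\qquad |\mathcal R^-|/N\ge1-g_-(1-s_1)-\gamma.\tag{12}$$

If $s_1=0$, then $n_*=P_+(0)$ and this is immediate. Otherwise we choose the parameters in this order: $\theta$ small, $\delta$ from Lemma 2, $R$ large, $\psi$ from Lemma 2, $\xi_0$ small, and $K$ large. Let $\psi$ be supported in $\{-L,\dots,L\}^d$, and write $\psi^x$ for its translate by $x$. Distances are in the maximum norm.

Put $\bar s=s_1-\delta$. Run out-peeling, but use a leaf only if its free stub is at a cell with $s_z<\bar s$. At the end, every cell has $s_z\ge\bar s$ or $\lambda_z=0$.

**Nuclei.** Let $Z$ be the set of cells whose coordinates, taken in $\{0,\dots,\ell-1\}$, are all multiples of $R$. It meets every translate of $\Lambda$, in a fraction at most $\rho=(4/(2R+1))^d$ of its cells. Call $x$ a *nucleus* if all in-stubs of its nodes are sent to $Z$. Nuclei occur independently, with probabilities between $g_-(1/|\Lambda|)^K$ and $g_-(\rho)^K$. So for a suitable $C$ and all $\ell\ge e^{CK}$, with probability $1-o(1)$ as $K\to\infty$, some cube of radius $L+R$ consists of nuclei. Let $x_0$ be the center of the first such cube.

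Call $z\notin Z$ *good* if $\xi_z\le\xi_0$, where nuclei are now omitted from the maximum of $\xi_x^-$. A nucleus sends no in-stub to $z$. Hence (9), (11), the increment bound and the upper bound on $\mu_z$ in (10) remain valid.

Call $z\notin Z$ *interior* if $z+\Lambda$ consists of nuclei. Such a cell has $m_z=s_z=0$, so $t_z\ge1-\xi_0$ if it is good. For the analysis, redefine $s_z=\bar s$ at interior cells. This changes no count belonging to a cell that is not a nucleus. The inequalities just listed therefore still hold at noninterior cells.

**Good cells.** We claim that at the end every good cell satisfies

$$t_z\ge b_z-4\xi_0/\delta,\qquad s_z\ge\min\{\bar s,\ a_z-\delta/2\}.\tag{13}$$

This is clear at interior cells. Otherwise take $x\in z+\Lambda$ that is not a nucleus. As long as $s_z<\bar s$, we have $(Js)_x\le1-\delta/|\Lambda|$, and so

$$\mu_z\ge|\Lambda|^{-1}\big[\delta\big(1-h(1-\delta/|\Lambda|)\big)-\xi_0\big].$$

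For small $\xi_0$, Eq. (9) then gives $1-t_z\ge\kappa$, with $\kappa>0$ depending only on $\delta$, $R$, $d$ and $P_-$. Take $3\xi_0/\kappa\le\delta/2$. The increment bound shows that at all times

$$s_z\le\bar s+\delta/2=s_1-\delta/2.\tag{14}$$

Now (9) and (10) give the first part of (13). If $s_z<\bar s$ at the end, then $\lambda_z=0$, and (9) and (11) give $a_z-s_z\le3\xi_0/\kappa$. This is the second part.

**Sliding.** Say that $x$ is *reached* if the final thresholds satisfy $s\ge\psi^x$ outside $Z$. The cell $x_0$ is reached. Say that $x$ is *open* if all cells outside $Z$ within distance $L+2R$ of it are good. We show that an open nearest neighbor $x'$ of a reached cell $x$ is reached.

Let $\omega$ be a common modulus of continuity of $f$ and $h$, and let $\rho'=\rho+1/(2R+1)$. Then $Js\ge J\psi^{x'}-\rho'$. By the first part of (13), on the support of $\psi^{x'}$,

$$a\ge T(\psi^{x'})-\omega\big(\omega(\rho')+4\xi_0/\delta+\rho\big)\ge\psi^{x'}+\delta/2.$$

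The last inequality holds for large $R$ and small $\xi_0$, because $\delta$ does not depend on $R$. The second part of (13) now shows that $x'$ is reached.

**Percolation.** Condition on the set of nuclei. A cell that is not open lies within distance $L+3R$ of one of the following events:

- $\xi_x^+>\xi_0/3$;
- $x$ is not a nucleus and $\xi_x^->\xi_0/3$;
- $m_x^0\ge cK/2$ and $\zeta_x>\xi_0/3$.

Any $n$ events of one type at distinct cells occur together with probability at most $p_K^n$, where $p_K\to0$. For the second type, conditioning on not being a nucleus costs at most a factor two per cell. For the third type, use (8).

From any set of cells we can extract a fixed fraction whose neighborhoods are disjoint. If none of them is open, at least a third are spoiled by events of the same type. Thus any $n$ given cells are all closed with probability at most $q_K^n$, where $q_K\to0$.

The Peierls argument now joins any two given cells by an open path with probability $1-o(1)$, uniformly in $\ell$. It suffices to treat two cells that differ in one coordinate. Since $d\ge2$, we can work in a coordinate plane, cut open to a square centered between them. If they are not joined, a closed path separates them, with diagonal steps allowed. If that path has length $n$, it crosses the segment between them within distance $O(n)$ of one of them. The probability is therefore $O(\sum_{n\ge1}n\,8^nq_K^n)=o(1)$.

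Every given cell is thus reached with probability $1-o(1)$. In particular, each given $z\notin Z$ has $s_z\ge s_1-\theta$ with probability $1-o(1)$.

**Counting.** Write $\approx$ for equality up to an error that our choice of parameters makes arbitrarily small. Fix a cell $z$. With probability $1-o(1)$, there is no nucleus within distance $5R$, and all cells outside $Z$ within distance $4R$ are good and have threshold at least $s_1-\theta$.

On this event, (14) gives $s\approx s_1$ at those cells. Equations (9) and (10) hold in both directions, and give $t\approx t_1$ outside $Z$ within distance $2R$. Hence $a_z\approx f(t_1)=s_1$. If $z\notin Z$, then (9) and (11) give $\lambda_z\approx0$.

Sum over cells using the table. The cells of $Z$ receive a fraction at most $\rho$ of the stubs in expectation. The exceptional events contribute $o(1)$, because the stub counts of a cell divided by $K$ are uniformly integrable. We obtain, with errors small in $L^1$:

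- the fraction of roots is $\approx1-g_-(1-s_1)$;
- the fraction of unused leaves is $\approx0$;
- the fraction of out-vertices of remaining degree at least two is $\approx1-g_+(t_1)-(1-t_1)g_+'(t_1)$.

Each root was removed with one leaf, and all other out-vertices are isolated. Since $(1-t_1)g_+'(t_1)=s_1g_-'(1-s_1)$, the isolated fraction is $\approx F(s_1)=n_*$. Further peeling only increases the numbers of roots and isolated vertices. This proves (12).

**Parts (b) and (c).** Exchanging the two sides gives $i^-\ge n_*-\gamma$ as well. By (2) and (6), both $i^+$ and $i^-$ are then close to $1-y$. This proves (b).

Let $S$ consist of $\mathcal R^-$ and the in-vertices of the core. By Lemma 1, every edge from $\mathcal X^+$ or from an out-vertex of the core ends in $S$. These out-vertices outnumber $S$ by $(i^++n^+-n^-)N=i^-N$. In $\Gamma_\varepsilon$, a further $\varepsilon|S|+o(N)$ vertices of $S$ are unavailable to them. Therefore, in probability,

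$$\max F_\varepsilon\ge i^-+\varepsilon\big(|\mathcal R^-|/N+n^-\big)-o(1).$$

By (7) and the envelope theorem, $(\max F_\varepsilon-n_*)/\varepsilon\to1-g_-(1-s_2)$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ small, and then $\gamma$ much smaller than $\varepsilon\eta$. With (12), this gives (c) for $n^-$. The bound for $n^+$ follows from (b). ∎

### E. Proof of Theorem 2

Now run out-peeling to the end, with the original definition of $\xi_z$. Let $s^{(n)}$ be the thresholds after step $n$. The functions $f$ and $h$ are Lipschitz; let $D$ be the product of their Lipschitz constants.

**A one-step bound.** We claim that, for a constant $C_1$ independent of $K$ and $\ell$,

$$s^{(n+1)}\le T(s^{(n)})+\varphi,\qquad \varphi_z=\min\Big\{1,\ C_1\max_{|z'-z|\le2R}\xi_{z'}\Big\}.\tag{15}$$

Put $\kappa_0=(1-h(1))/2$, which is positive because $P_-(1)>0$. Put $3\kappa=1-f(1-\kappa_0/|\Lambda|)$. Suppose that $\xi_z\le\xi_0$, for a small constant $\xi_0$, and that $s_z\le1-\kappa$ after some step. Equations (9) and (10) give

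$$t_z\le b_z+2\xi_z/\kappa\le1-\kappa_0.$$

Hence $a_z\le1-3\kappa$. By (9), (11) and the increment bound, the next value of $s_z$ is at most $a_z+5\xi_z/\kappa_0\le1-\kappa$. By induction these bounds hold at all times. They imply (15) at $z$ if all cells within distance $2R$ have error at most $\xi_0$. Otherwise (15) is trivial once $C_1\ge1/\xi_0$.

**The errors.** Apply Bernstein's inequality to the counts in the table, on a grid of thresholds with mesh $1/K$. Together with (8), this gives

$$\mathbb E\,e^{c_2KY^2}\le K^{C_2}$$

for each of $Y=\min\{1,\xi_x^\pm\}$ and $Y=\zeta_x\mathbf 1\{m_x^0\ge cK/2\}$. Each of these three families is independent, the last one given the placement. The sum of $Y^2$ over $k$ cells therefore exceeds $A_0$ with probability at most $K^{C_2k}e^{-c_2KA_0}$.

Choose $A_0>dC/c_2$ and take a union bound over the at most $e^{dCK}$ positions of a cube. Note that $m_z^0<cK/2$ forces some nearby $\xi_x^+$ to exceed $1/2$. We obtain a constant $A$, *independent of $L$*, such that for every fixed $L$, with probability $1-o(1)$,

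$$\|\varphi\mathbf 1_Q\|\le A\quad\text{for all cubes }Q\text{ of side }3L.\tag{16}$$

**Confinement.** The function $v^{(n)}=(s^{(n)}-s_1)_+$ increases with $n$. It satisfies $v^{(n+1)}\le\tilde T(v^{(n)})+\varphi$, and each step changes at most one of its coordinates. Let $A'$ be the constant of Lemma 3 for $A+D$. We claim that for large $L$, on the event (16), $\|v^{(n)}\mathbf 1_Q\|\le A'$ for all $n$ and all cubes $Q$ of side $L$.

Suppose this first fails at step $n$, in a cube $Q$. At that step every such cube has squared norm at most $A'^2+1$. The concentric cube of side $3L$ contains $\lfloor L/(4R)\rfloor$ disjoint shells of thickness $4R$ around $Q$. For large $L$, one of these shells $\Sigma$ has $\|v^{(n)}\mathbf 1_\Sigma\|\le1$. Let $Q'$ be the cube it encloses. Since $\tilde T$ has range $4R$, for all $j<n$ we have

$$v^{(j+1)}\mathbf 1_{Q'}\le\tilde T(v^{(j)}\mathbf 1_{Q'})+\varphi',\qquad \varphi'=\mathbf 1_{Q'}\min\big\{1,\ \varphi+DJ^4(v^{(n)}\mathbf 1_\Sigma)\big\}.$$

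Here $\|\varphi'\|\le A+D$. Monotonicity and Lemma 3 give $\|v^{(n)}\mathbf 1_{Q'}\|\le A'$, a contradiction.

The spatial average of the final $v$ is thus at most $A'L^{-d/2}$. Since $L$ is arbitrary, the last row of the table gives

$$|\mathcal R^-|/N\le1-g_-(1-s_1)+o(1).\tag{17}$$

**The core.** The outcome of $k$ parallel rounds of out-peeling is determined by bounded neighborhoods. On the limit tree, its root fraction tends to $1-g_-(1-s_{\rm lo})$ as $k\to\infty$. Since $s_{\rm lo}=s_1$, Eq. (17) shows that a bounded number of rounds finds all of $\mathcal R^-$ except an arbitrarily small fraction of the $N$ vertices. The same holds for $\mathcal X^+$, since degrees are uniformly integrable. The hypotheses are symmetric in the two sides, so it also holds for $\mathcal R^+$ and $\mathcal X^-$. By Lemma 1, $n^\pm$ converge to their values on the tree.

These values are computed in [3,6]. A neighbor of an out-vertex is made a root by out-peeling of its own subtree with probability $t_1$. It is made a leaf by in-peeling of that subtree with probability $1-t_2$, and the two events are exclusive. The out-vertex survives exactly when no neighbor is of the second kind and at least two are not of the first kind. This gives (5) for $n^+$. The limit of $n^-$ is the same by (2) and (4), because $F(s_{\rm lo})=F(s_{\rm hi})$. ∎

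## IV. Results

**Generic degree asymmetry.** The distributions $P_\pm^\varepsilon$ of Sec. III B describe a network in which a fraction $\varepsilon$ of the nodes have lost their incoming arcs.

**Corollary 1.** *For any $P_\pm$ and all but countably many $\varepsilon\in(0,1)$, $F_\varepsilon$ has a unique maximizer. For these $\varepsilon$, in the regime of Theorem 1, the network with degrees $P_\pm^\varepsilon$ has $n^\pm\le\eta$ and $y-w\le\eta$ with probability at least $1-\eta$.*

*Proof.* The function $\varepsilon\mapsto\max F_\varepsilon$ is convex, so it is differentiable outside a countable set. By (7), each maximizer $s$ supplies the subgradient $1-g_-(1-s)$, which is strictly increasing in $s$. ∎

**Poisson degrees.** Here there are no exceptional values of $\varepsilon$, and the two theorems give opposite conclusions at the same system size.

**Corollary 2.** *Let $P_\pm$ be Poisson with mean $c>e$, and let $d\ge3$, $\varepsilon\in(0,1)$ and $\eta>0$. Take $R$ large, then $C$ large, and let $K\to\infty$ with $\ell=\lceil e^{CK}\rceil$. With degrees $P_\pm$, the core fractions converge in probability to the positive limit (5). With degrees $P_\pm^\varepsilon$, for all large $K$ they are at most $\eta$ with probability at least $1-\eta$.*

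*Proof.* The cavity map is $\phi_\varepsilon(s)=\exp[-c(1-\varepsilon)e^{-cs}]$. It has one inflection point, so it has at most three fixed points counted with multiplicity. For $\varepsilon=0$, the solution of $s=e^{-cs}$ is a fixed point of slope $(cs)^2>1$. Hence there are exactly three, and the outer two have slope less than one. They are exchanged by $s\mapsto e^{-cs}$, so both maximize $F$. Theorem 2 applies.

For $\varepsilon>0$, monotonicity of subgradients places every maximizer of $F_\varepsilon$ in $[s_2,1]$. We have $ce^{-cs_2}=cs_1<1$, because $c^2s_1s_2=\phi_0'(s_2)<1$. So $\phi_\varepsilon$ is concave on $[s_2,1]$. Since $\phi_\varepsilon(s_2)>s_2$, it has only one fixed point there. Theorem 1 applies. ∎

For small $\varepsilon>0$ the three fixed points persist, so the equations of [3,6] predict an unbalanced core of positive size. In the spatial network this core is lost, although the local limit is the same.

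**A case where Eq. (1) fails on random graphs.** Let $P_\pm(3)=0.9$ and $P_\pm(100)=0.1$. The ordinary configuration model has no leaf, so Eq. (1) gives $y=1$. But $n_*\ge F(0.1)>0.38$, so more than 38% of the nodes must be driven. In the regime of Theorem 1, the spatial network needs the same fraction of driver nodes, and GLR followed by Eq. (1) recovers it to any prescribed accuracy.

## V. Conclusion

In the long-range spatial configuration model with $d\ge2$, at large enough sizes, perfect matching of the core holds approximately for all degree distributions of finite mean. Leaf removal continues until the core is nearly balanced, and for generic degree asymmetry it removes almost the whole core. For $d\ge3$, the balanced cores covered by Theorem 2 survive at all exponential sizes.

The sizes in Theorem 1 are exponential in $K$, so the theorem concerns the large-volume limit rather than networks of moderate size. We have not treated $d=1$, or the analogue of Theorem 2 for $d=2$. Whether a symmetric core survives when $\ell\to\infty$ at fixed $K$ remains open.

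## Appendix A: The spatial cavity map

Extend $h$ by constants outside $[0,1]$. Put

$$G(t)=\int_0^tf,\qquad H(u)=\int_0^uh,\qquad U(u)=G(h(u))+H(u)-uh(u).$$

Then $U=(F-F(0))/c$ on $[0,1]$, and $U$ is constant on each side of this interval.

Let $B\subset\mathbb Z^d$ be finite, and let $s$ and $\varphi$ be real functions supported on $B$. Define

$$b=\mathbf 1_BJh(Js),\qquad s'=\mathbf 1_BJf(Jb)+\varphi,$$

$$\mathcal A(b)=\sum_xG((Jb)_x)+\langle\varphi,b\rangle,\qquad \mathcal B(s)=\sum_xH((Js)_x).$$

Both functionals are convex, with $b=\nabla\mathcal B(s)$ and $s'=\nabla\mathcal A(b)$. Let $\mathcal E(s)=\mathcal A(b)+\mathcal B(s)-\langle s,b\rangle$. If $b'$ is obtained from $s'$ as $b$ is from $s$, then

$$\mathcal E(s')-\mathcal E(s)=\big[\mathcal A(b')-\mathcal A(b)-\langle s',b'-b\rangle\big]+\big[\mathcal B(s')-\mathcal B(s)-\langle b,s'-s\rangle\big]\ge0.\tag{A1}$$

Since $G$ is increasing and convex, two applications of Jensen's inequality give $\sum G(Jb)\le\sum G(h(Js))$. Also $\langle s,b\rangle=\langle Js,h(Js)\rangle$. Hence

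$$\mathcal E(s)\le\sum_xU((Js)_x)+\langle\varphi,b\rangle.\tag{A2}$$

**Proof of Lemma 2.** Let $U_\theta=\max_{[0,s_1-\theta]}U\ge0$. Since $s_1$ is the smallest maximizer, we can choose $0<\delta<\min\{\theta,\,U(s_1)-U_\theta\}$. Take $B=\{-L,\dots,L\}^d$ and $\varphi=-\delta\mathbf 1_B$.

Iterate $s\mapsto s'$ from $s_1\mathbf 1_B$. The iterates decrease to a fixed point $s^\infty$, with $-\delta\le s^\infty\le s_1-\delta$. By (A1),

$$\mathcal E(s^\infty)\ge\mathcal E(s_1\mathbf 1_B)\ge|B|\,(U(s_1)-\delta)-O(L^{d-1}).$$

If $\max s^\infty\le s_1-\theta$, then (A2) gives $\mathcal E(s^\infty)\le|B|\,U_\theta+O(L^{d-1})$. This is impossible for large $L$. Put $\psi=\max\{s^\infty,0\}$. Wherever $\psi>0$, monotonicity gives $\psi\le T(\psi)-\delta$. ∎

**Proof of Lemma 3.** Since $P_\pm(1)>0$, we have $0<s_1<1$. Also $U''(s_1)<0$. So $\tilde U(v)=U(s_1+v)-U(s_1)$ is nonpositive, and there are $\theta,\gamma>0$ such that $\tilde U(v)\le-\gamma v^2$ on $[0,2\theta]$. Take $R\ge1/\theta$.

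Equations (A1) and (A2) apply equally to the shifted functions $f(t_1+\cdot)-s_1$ and $h(s_1+\cdot)-t_1$ on nonnegative arguments. Their potential is $\tilde U$. Take $B$ so large that the cutoff does not affect the iterates under consideration. Let $v$ be an iterate, and let $u=Jv$. The iteration starts with $\mathcal E=0$, so

$$\Delta:=-\sum_x\tilde U(u_x)\le\langle\varphi,b\rangle\le A\,\mathrm{Lip}(h)\,\|u\|.$$

Since $0\le v\le2$, the values of $u$ at neighboring cells differ by at most $2/(2R+1)\le\theta$. The outer boundary of the finite set $W=\{u>2\theta\}$ therefore lies in $\{\theta<u\le2\theta\}$. It has at most $\Delta/(\gamma\theta^2)$ cells. The isoperimetric inequality in $\mathbb Z^d$ gives $|W|\le C_3\Delta^{d/(d-1)}$. Thus

$$\|u\|^2\le\Delta/\gamma+4|W|\le C_4\big(\|u\|+\|u\|^{d/(d-1)}\big),$$

where $C_4$ depends on $A$ but not on $\varphi$ or the iterate. For $d\ge3$ the last exponent is less than two, so $\|u\|$ is bounded. The next iterate has norm at most $\mathrm{Lip}(f)\,\mathrm{Lip}(h)\,\|u\|+A$. ∎
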